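# The Price of Distinct Entities in Subgraph Reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks for inductive relation prediction are often justified by their ability to encode path-based logical rules with one-dimensional embeddings. That encoding lets different variables of a rule bind the same entity. Here, we determine what it costs to keep the entities distinct, measured as depth times bits per node, for arbitrary message-passing networks with entity embeddings. For every path rule of length $k$, the cost is $2^{\Theta(k)}$. If all paths between the two target nodes have length at most $\lambda$, the worst-case cost falls to $\lambda^{\Theta(\log\lambda/\log\log\lambda)}$. The upper bound rests on a new structure theorem for graphs without long paths. As a consequence, an undirected path on $k$ nodes can be detected in $k^{O(\log k/\log\log k)}$ rounds of the CONGEST model on every graph, improving on the known bound of $O(k2^k)$.

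## 1 Introduction

Many missing facts in a knowledge graph follow from rules whose body is a path. For example,

$$\texttt{parent}(X_0,X_1)\wedge\texttt{parent}(X_1,X_2)\wedge\texttt{child}(X_2,X_3)\wedge\texttt{child}(X_3,X_4)\rightarrow\texttt{cousin}(X_0,X_4).$$

This rule is sound only if $X_1\ne X_3$, since otherwise it declares siblings to be cousins. Rule learners such as AnyBURL therefore require different variables to bind different entities (Meilicke et al., 2020).

Teru, Denis and Hamilton (2020) introduced GraIL, which scores a candidate fact by running a graph neural network (GNN) on the subgraph enclosing its two entities. Their Theorem 1 asserts that $k$ layers of dimension one can encode any path rule of length $k$. The statement speaks of unique entities, but the construction counts walks, so it does not enforce distinctness. This leaves two questions. How large must a GNN be to evaluate the rule with distinct entities? And what property of the enclosing subgraph makes the task easier?

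**Present work.** We answer both questions up to constant factors in the exponent. Every path rule needs exponential cost, whatever the architecture and whatever entity embeddings are supplied. The cost becomes quasi-polynomial when the *longest* path between the target nodes is short, and we prove a matching lower bound.

The upper bound also applies beyond knowledge graphs. To detect a long undirected path, one may assume that the graph has no long path until one is found. This gives a quasi-polynomial distributed algorithm for $k$-Path on all graphs, and a quasi-polynomial Turing kernel.

## 2 Related Work

**Expressiveness of GNNs.** Huang et al. (2023) and Qiu et al. (2024) describe the logical rules available to relational GNNs with labeled nodes. Arvind et al. (2020) and Neuen (2024) study which subgraphs the Weisfeiler–Leman algorithm can detect or count. These limitations come from symmetry, which entity embeddings remove. Loukas (2020) derives depth–width tradeoffs that survive node identifiers, in terms of the size of the graph. Our bounds are of that kind, in terms of the length of the rule. Dai et al. (2026) study the learning of colorful paths. Their width lower bound concerns a different, worst-case target.

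**Distributed path detection.** Fixed trees can be detected in a number of CONGEST rounds independent of the graph (Even et al., 2017). Korhonen and Rybicki (2017) obtain $O(k2^k)$ rounds for paths, using the representative families of Monien (1985). We know of no earlier subexponential bound for undirected paths, and no earlier exponential lower bound for path rules. The upper bound in our Theorem 1 is extensor coding (Brand et al., 2018) and is included for completeness. The lower bound combines a disjointness reduction in the style of Drucker et al. (2014) with a new equality gadget. The gadget's opposing lanes recall the switch of Fortune et al. (1980).

**Kernels for long paths.** The existence of a polynomial Turing kernel for $k$-Path is a well-known question (Hermelin et al., 2015). Jansen (2017) and Jansen et al. (2019) obtain such kernels on restricted graph classes. We borrow their ideas of shrinking the part of a graph behind a small separator and of exploiting long cycles. The use of depth-first search trees is classical (Bodlaender, 1993), and Fomin et al. (2024) run distributed dynamic programs on elimination trees. Our new ingredient is the size bound of Theorem 2, which assumes no excluded minor and no degree bound.

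## 3 Proposed Approach

### 3.1 Model Details

**Rules.** A *path rule* of length $k$ has the form

$$r_t(X_0,X_k)\leftarrow r_1(X_0,X_1)\wedge\dots\wedge r_k(X_{k-1},X_k),$$

where relations may repeat. Given target nodes $u$ and $v$, a *grounding* is a sequence of pairwise distinct nodes $u=x_0,\dots,x_k=v$ such that every $r_i(x_{i-1},x_i)$ is a fact.

**Graphs.** Paths, cycles, neighbors and components refer to the underlying simple undirected graph. Paths do not repeat nodes, and $n$ is the number of nodes. The *enclosing subgraph* is induced by the nodes that lie on a $u$–$v$ path. Its *span* is the largest number of edges on such a path.

**Networks.** A network has $L$ layers. The state of a node is a vector of fixed-point numbers with $W$ bits in total, so $W$ is dimension times precision. Each layer computes

$$\mathbf h_x^{\ell}=\mathrm{COMBINE}^{\ell}\big(\mathbf h_x^{\ell-1},\ \mathrm{AGGREGATE}^{\ell}(\mathcal M_x^{\ell-1},\mathbf h_x^{\ell-1})\big).$$

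The multiset $\mathcal M_x^{\ell-1}$ lists, for each fact at $x$, its relation, its direction and the state of its other end. Both functions are arbitrary. The score is any function of the states of $u$ and $v$ and of the sum of all states, taken at all layers. This covers attention, pooling and jumping-knowledge connections.

The *cost* of the network is $LW$. It *evaluates* a rule if, on each input, it decides with probability at least $2/3$ whether a grounding exists.

Our upper bounds initialize the states with marks on $u$ and $v$, together with random vectors or distinct $O(\log n)$-bit identifiers. Our lower bounds also allow any initial features computed from the entity names and the underlying undirected graph. These include GraIL's distance labels.

### 3.2 Reasoning by Reduction

Our network for short spans repeatedly discards nodes that no grounding needs. We first define what this means.

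Let $U$ be a set of nodes avoiding $u$ and $v$. Its *boundary* $\partial U$ consists of its outside neighbors.

- A *segment through $U$* is a sequence $x_i,\dots,x_j$, with $0\le i$ and $i+2\le j\le k$, that satisfies the atoms $r_{i+1},\dots,r_j$. Its two ends lie outside $U$, and its interior consists of distinct nodes of $U$. Its *type* is $(i,j,x_i,x_j)$.
- A *system* is a set of segments whose interiors share no node and no position. It therefore has fewer than $k$ interior nodes. Its *signature* is the set of its types.
- A subset $U'\subseteq U$ is *faithful* if every signature of a system through $U$ is also the signature of one with all interiors in $U'$.
- $U$ is *reduced* if no proper subset is faithful.

**Observation 1.** *(a) If $U'$ is faithful, deleting $U\setminus U'$ does not change whether a grounding exists. (b) A minimal faithful subset is reduced after this deletion. (c) Every subset of a reduced set is reduced.*

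For (a), the maximal runs of a grounding inside $U$, each extended by one node at both ends, form a system. Exchanging it for any system with the same signature gives another grounding. Part (b) follows from the definitions. For (c), the same exchange shows that if $C'$ is faithful for $C\subseteq U$, then $U\setminus(C\setminus C')$ is faithful for $U$.

The network works in three steps.

**Step 1: tree construction.** Build a depth-first search forest of the graph without $u$ and $v$, rooted at neighbors of $u$.

**Step 2: reduction.** Proceed from the leaves upward. Each node takes the union of itself and the sets received from its children. It passes on a minimal faithful subset, together with the incident facts.

**Step 3: scoring.** The node $u$ collects the surviving subgraph from the roots and tests it for a grounding.

### 3.3 Theoretical Analysis

We begin with unrestricted graphs.

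**Theorem 1.** *Let $\mathcal R$ be any path rule of length $k\ge7$. Every network that evaluates $\mathcal R$ has cost $\Omega(2^{k/2})$, even on graphs with $O(2^{k/2})$ nodes. Some network evaluates $\mathcal R$ on all graphs at cost $O(2^k k\log k)$.*

The theorem holds for each individual rule, including one that repeats a single relation. In particular, $k$ layers of polynomial dimension and precision cannot enforce distinct entities. The idea of the proof is that disequalities can enforce an equality. The first half of a grounding descends a binary tree, and the nodes it occupies force the second half to return along the same branch.

The next theorem is our main structural result.

**Theorem 2.** *Let $k\le K$, and let $U$ be a reduced set with $|\partial U|\le K$ that contains no path on $K$ nodes. Then*

$$|U|\le K^{O(\log K/\log\log K)}.$$

There can be exponentially many signatures, yet quasi-polynomially many nodes realize all of them. The proof shows that every large part of a reduced set is well connected to one small set. Among polynomially many such parts, about $\sqrt{\log K}$ can be joined into one cycle. Each polynomial factor in $|U|$ thus multiplies the length of a cycle by about $\sqrt{\log K}$, and that length must stay below $K$.

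Theorem 2 bounds the messages in Step 2. The resulting cost is optimal up to the constant in the exponent.

**Theorem 3.** *(a) Every path rule can be evaluated deterministically on all enclosing subgraphs of span at most $\lambda$ at cost $\lambda^{O(\log\lambda/\log\log\lambda)}\log n$.*

*(b) For every large $\lambda$, some path rule of length at most $\lambda$ requires cost $\lambda^{\Omega(\log\lambda/\log\log\lambda)}$ on enclosing subgraphs of span at most $\lambda$ with $\log n=O(\log^2\lambda)$.*

Two consequences hold for arbitrary undirected graphs. In the broadcast CONGEST model, each node sends one $O(\log n)$-bit message to its neighbors per round. Detection means that some node answers yes exactly when the pattern is present.

**Corollary 1.** *A path on $k$ nodes can be detected deterministically in $k^{O(\log k/\log\log k)}$ rounds of broadcast CONGEST.*

**Corollary 2.** *$k$-Path can be solved in polynomial time with an oracle for its instances of size $k^{O(\log k/\log\log k)}$.*

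Corollary 1 is consistent with Theorem 1. Any long path settles the undirected problem, whereas it says nothing about a directed $u$–$v$ path of one prescribed length. All proofs are in the Appendix.

### 3.4 Inference Complexity

The network of Theorem 1 has $k$ layers, sum aggregation and multilinear updates over a finite field. The network of Theorem 3(a) has $O(\lambda^4)$ layers, but its updates solve hard combinatorial problems, as the CONGEST model permits. That result therefore bounds the information that must be exchanged. It does not show that standard layers can implement or learn these updates. The lower bounds apply to standard layers and to all others.

## 4 Conclusion

Requiring distinct entities raises the cost of a path rule from one-dimensional embeddings to $2^{\Theta(k)}$. A bound on the span of the enclosing subgraph lowers the worst case to $\lambda^{\Theta(\log\lambda/\log\log\lambda)}$.

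We leave two gaps. The base of the exponential in Theorem 1 lies between $\sqrt2$ and $2$. Also, Theorem 3(b) uses many relations, so it does not rule out polynomial bounds in Corollaries 1 and 2.

## A Proof of Theorem 1

Both of our lower bounds use the following standard simulation.

**Lemma 1.** *Consider knowledge graphs $G_{A,B}$, indexed by subsets $A,B$ of an $M$-element set, that all have the same underlying graph. Suppose that the nodes split into two sides with $c$ crossing edges, and that:*

1. *the facts within the first side depend only on $A$, those within the second depend only on $B$, and the crossing facts are fixed;*
2. *a grounding exists if and only if $A\cap B\ne\emptyset$.*

*Then every network that evaluates the rule on these graphs has cost $\Omega(M/(c+\log n))$.*

**Proof.** Alice holds $A$ and Bob holds $B$. With public randomness, both know all initial states. Each simulates one side. At each layer they exchange the states at the crossing edges, the states of $u$ and $v$, and the sums of their own states. This takes $O((c+\log n)LW)$ bits in total and determines the score. Deciding set disjointness with error $1/3$ takes $\Omega(M)$ bits (Kalyanasundaram and Schnitger, 1992). ∎

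Since the underlying graph is fixed, passing to the enclosing subgraph deletes a fixed set of nodes and does not affect the bound.

**Lower bound.** Let $q=\lfloor(k-5)/2\rfloor$ and $N=2^q$, and let $A,B\subseteq\{0,1\}^q\times\{0,1\}^q$. For a nonempty binary string $w$, let $\bar w$ be $w$ with its last bit flipped.

The nodes are $u$, $v$, all strings of length $1$ to $q$, and four nodes $a_y,a'_y,b'_y,b_y$ for each $y\in\{0,1\}^q$. The following arcs each carry all the relations $r_1,\dots,r_k$:

- $u\to e$ and $e\to v$, for each bit $e$;
- $w\to we$ and $we\to\bar w$, for $1\le|w|<q$ and each bit $e$;
- $y\to a_y$, $a'_y\to b'_y$ and $b_y\to\bar y$, for $|y|=q$;
- $a_y\to a'_z$ for $(y,z)\in A$, and $b'_z\to b_y$ for $(y,z)\in B$.

If $k$ is even, subdivide each arc $a'_y\to b'_y$ once. Also join all pairs $a_y,a'_z$ and all pairs $b'_z,b_y$ by a relation that is not in the rule. This makes the underlying graph independent of $A$ and $B$.

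Suppose that $(y,z)\in A\cap B$. Start at $u$ and visit the prefixes of $y$ in increasing length. Continue through $a_y,a'_z,b'_z,b_y$. Then visit $\bar w$ for the prefixes $w$ of $y$ in decreasing length, and end at $v$. This is a grounding.

Conversely, let $x_0,\dots,x_k$ be a grounding. We show by induction on $\ell\le q$ that $x_1,\dots,x_\ell$ are the successive prefixes of one string, and that $x_{k-j}=\overline{x_j}$ for $1\le j\le\ell$.

*Base case.* The nodes $x_1$ and $x_{k-1}$ are distinct strings of length one.

*Induction step.* Let $\ell<q$. The out-neighbors of $x_\ell$ are its two extensions and $x_{k-\ell+1}$. The in-neighbors of $\overline{x_\ell}$ are the same two extensions and $x_{\ell-1}$. Since $2\ell<k$, distinctness excludes $x_{\ell+1}=x_{k-\ell+1}$ and $x_{k-\ell-1}=x_{\ell-1}$. Hence $x_{\ell+1}$ and $x_{k-\ell-1}$ are the two different extensions of $x_\ell$.

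Put $y=x_q$. The same argument at $\ell=q$ gives $x_{q+1}=a_y$ and $x_{k-q-1}=b_y$. Between them the grounding passes through $a'_z$ and $b'_z$ for some $z$, so $(y,z)\in A\cap B$.

Let the second side consist of the nodes $b_y$ and $b'_y$. Lemma 1 applies with $M=N^2$, $c=2N$ and $n=O(N)$. The cost is therefore $\Omega(N)=\Omega(2^{k/2})$.

**Upper bound.** Let $\mathbb F$ be a prime field of size between $6(k+1)$ and $12(k+1)$. Each node $x$ draws a uniform vector $\xi_x\in\mathbb F^{k+1}$ and uniform scalars $\alpha_{x,0},\dots,\alpha_{x,k}$. Work in the exterior algebra of $\mathbb F^{k+1}$, which has dimension $2^{k+1}$. Set $\mathbf h^0_u=\alpha_{u,0}\xi_u$, set $\mathbf h_x^0=0$ for $x\ne u$, and let

$$\mathbf h_x^{i}=\alpha_{x,i}\Big(\sum_{y:\ r_i(y,x)}\mathbf h_y^{i-1}\Big)\wedge\xi_x .$$

The top coefficient of $\mathbf h_v^k$ is the sum of $\det(\xi_{x_0},\dots,\xi_{x_k})\prod_i\alpha_{x_i,i}$ over all $u$–$v$ walks satisfying the body. Different walks have different monomials in the $\alpha$'s. The determinant vanishes identically exactly when a node repeats. The coefficient is thus a polynomial of degree at most $2(k+1)$ that is nonzero exactly when a grounding exists. By the Schwartz–Zippel lemma, testing it errs with probability at most $1/3$. Here $L=k$ and $W=O(2^k\log k)$. ∎

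## B Proof of Theorem 2

We may assume that $K$ is large. Put

$$g=\lceil\sqrt{\log_2K}\rceil,\qquad \Delta=4K^6,\qquad P=K(10K^4)^{18g}+9g,$$

so that $g\ge4$ and $9g\le K$. A set $Z$ is *$t$-linked to $S$* if there are $t$ node-disjoint paths from $Z$ to $S$. By Menger's theorem, this fails exactly when some set of fewer than $t$ nodes meets every path from $Z$ to $S$.

We first prove two lemmas.

**Lemma 2.** *Let $C$ be reduced, with $|\partial C|\le2K$. There is a set $S_C\subseteq C$ of at most $\Delta$ nodes such that:*

*(a) every component of $C$ meets $S_C$;*

*(b) every $Z\subseteq C$ with $|Z|>P$ is $9g$-linked to $S_C$ within $C$.*

**Proof.** There are at most $4K^4$ types of segments through $C$. For each type, greedily choose segments with disjoint interiors, until $K$ have been chosen or no more exist. Let $S_C$ be the union of all chosen interiors. Then $|S_C|\le4K^6$.

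Every signature is realized by a system in which each segment meets $S_C$. Indeed, if a segment misses $S_C$, then $K$ disjoint segments of its type were chosen. The other segments of the system have fewer than $K$ interior nodes in total, so one of the chosen segments avoids them and can be substituted.

Now let $Y\subseteq C$ with $|Y|<9g$. Let $D$ be the union of the components of $C\setminus Y$ that miss $S_C$. Consider a system in which each segment meets $S_C$. A maximal run of this system inside $D$ is never the whole interior of a segment. It is therefore preceded or followed by a node of $C\setminus D$, and that node lies in $Y$. Each node of $Y$ serves at most two runs. So the runs form a system through $D$ with at most $2|Y|$ segments.

Since $|\partial D|\le3K$, there are at most $9K^4$ types through $D$. Hence there are at most $(10K^4)^{18g}$ signatures with at most $2|Y|$ types. For each one that is realizable, mark the interior nodes of one system realizing it. Exchanging the runs for the marked system shows that $C$ without the unmarked nodes of $D$ is faithful. Since $C$ is reduced, every node of $D$ is marked.

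If $Y=\emptyset$, nothing is marked, so $D=\emptyset$. This proves (a). In general $|D|\le P-9g$. If $Y$ meets every path from $Z$ to $S_C$, then $Z\subseteq D\cup Y$, so $|Z|\le P$. This proves (b). ∎

The second lemma concerns only undirected graphs. Its proof adapts an extremal argument of Mader (1972) and the fan argument of Dirac (1960). A *$t$-fan* from a node $z$ to a set not containing $z$ consists of $t$ paths from $z$ to the set that share only $z$.

**Lemma 3.** *Let $H$ be a graph with no path on $K$ nodes, let $S$ be a nonempty set of nodes, and let $t\ge2$. Let $Z_1,\dots,Z_m$ be disjoint connected subgraphs, each $3t$-linked to $S$, where $m\ge7t^2K|S|$. Then there is a cycle that meets at least $t$ of the $Z_i$ each in exactly one path of $Z_i$ with distinct ends.*

**Proof.** Discard the at most $|S|$ subgraphs that meet $S$. For each remaining $Z_i$, fix $3t$ disjoint paths to $S$ that have only their first nodes in $Z_i$. These paths meet fewer than $3tK$ other subgraphs. A digraph with all out-degrees below $3tK$ has an independent set containing at least a $1/(6tK)$ fraction of its vertices. We can therefore keep at least $t|S|$ subgraphs whose paths avoid all other kept subgraphs.

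Form a graph $H^*$ from the union of their paths by identifying, for each $i$, the first nodes of the paths of $Z_i$ into one node $z_i$. The $z_i$ are pairwise nonadjacent, and each has a $3t$-fan to $S$. The edges at $z_i$ correspond to distinct nodes of $Z_i$.

*Finding an inseparable set.* For a node set $T$ of $H^*$, write $f(T)=|T|-2t$. Call a pair $(I,T)$ *good* if $I$ is a nonempty set of nodes $z_i$, each with a $3t$-fan to $T$, and $|I|\ge t f(T)$. The fans imply that $f(T)\ge t$. A good pair exists: take all the $z_i$, and take for $T$ the nodes of $S$ in $H^*$. Choose a good pair with $f(T)$ minimal.

Suppose that a set $Y$ with $|Y|<t$ separates two members of $I\setminus Y$. Let $V_1$ be the component of $H^*-Y$ containing one of them, and let $V_2$ be the rest of $H^*-Y$. For $j=1,2$, put

$$I_j=I\cap V_j,\qquad T_j=(T\cap V_j)\cup Y.$$

Stopping each fan path at its first node in $Y$ gives each member of $I_j$ a $3t$-fan to $T_j$. Both $I_j$ are nonempty, so both $f(T_j)$ are positive. Moreover,

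$$f(T_1)+f(T_2)\le f(T)-2,\qquad |I_1|+|I_2|\ge|I|-t\ge t\big(f(T_1)+f(T_2)\big).$$

One of the pairs $(I_j,T_j)$ is therefore good and has a smaller value of $f$, a contradiction.

Since $|I|\ge t$, we can choose $J\subseteq I$ with $|J|=t$. No two members of $J$ are separated by fewer than $t$ other nodes.

*Finding a cycle through $J$.* By Menger's theorem, some cycle contains two members of $J$. Let $\Gamma$ be a cycle containing the largest number $p$ of members. These members divide $\Gamma$ into $p$ arcs, each taken with its endpoints.

Suppose that some $z\in J$ is not on $\Gamma$, so that $p<t$. Take a largest fan from $z$ to $\Gamma$, with each path stopping at its first node on $\Gamma$. We claim that two of its paths end on the same arc. This is clear if the fan has more than $p$ paths. Otherwise, Menger's theorem gives a set $Y\not\ni z$, of the same size as the fan, that meets every path from $z$ to $\Gamma$. As $|Y|\le p<t$, the set $Y$ contains all $p$ members on $\Gamma$, and so it equals that set. The fan then ends exactly at these members, and two consecutive members lie on the same arc.

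Replace the part of that arc between the two ends by the detour through $z$. The new cycle contains $p+1$ members, a contradiction. Hence $\Gamma$ contains $J$.

Finally, the two edges of $\Gamma$ at any $z_i$ correspond to distinct nodes of $Z_i$. Join these nodes by a path in $Z_i$. The kept subgraphs are disjoint from each other and from the other nodes of $H^*$, so the result is the required cycle of $H$. ∎

**Proof of Theorem 2.** Take a depth-first search forest of $U$. A *subtree* means a node together with all its descendants. Subtrees are connected, their outside neighbors in $U$ are ancestors, and every root-to-leaf path has fewer than $K$ nodes.

By Observation 1(c), Lemma 2 applies to $U$, to every subtree, and to the union of the child subtrees of any node. Part (a) shows that there are at most $\Delta$ trees, and that each node has at most $\Delta$ children.

Call a minimal subtree with more than $P$ nodes a *cluster*. Clusters are pairwise disjoint. By Lemma 2(b), a cluster inside a subtree $C$ is $9g$-linked to $S_C$ within $C$.

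It follows that a cycle in $C$ meeting at least $3g$ clusters of $C$ is $3g$-linked to $S_C$. Indeed, a set of fewer than $3g$ nodes misses one of these clusters entirely, and also misses one of that cluster's paths to $S_C$.

Put $Q=63g^2K^2\Delta^2$. We prove the following claim by induction on $j\ge1$.

> A subtree $C$ containing at least $Q^j$ clusters contains a cycle that meets at least $3g(g/2)^{j-1}$ of them.

*Base case.* Apply Lemma 3 to the clusters of $C$, with $H=C$, $S=S_C$ and $t=3g$.

*Induction step.* Let $C$ contain at least $Q^{j+1}$ clusters. Call a node of $C$ *heavy* if its subtree contains at least $Q^j$ clusters. Let $C_1,\dots,C_m$ be the subtrees of the heavy nodes that have no heavy child. They are disjoint, and there are at most $mK$ heavy nodes. Every cluster of $C$ lies in the subtree of a non-heavy child of a heavy node. Hence $Q^{j+1}\le mK\Delta Q^j$, which gives $m\ge63g^2K\Delta$.

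By induction, each $C_i$ contains a cycle $Z_i$ meeting at least $3g(g/2)^{j-1}$ of its clusters. Each $Z_i$ is thus $3g$-linked to $S_C$ within $C$. Lemma 3 with $t=g$ gives a cycle that traverses $g$ of the $Z_i$, each between two distinct nodes. In each of these, one of the two arcs between those nodes meets at least half of the clusters met by $Z_i$. Route the cycle along that arc. Different $C_i$ contain different clusters, so the cycle meets at least $3g(g/2)^j$ clusters. This proves the claim.

A cycle in $U$ has fewer than $K$ nodes. Each tree therefore has fewer than $Q^{j^*}$ clusters, where

$$j^*=\Big\lceil\frac{\log K}{\log(g/2)}\Big\rceil=O\Big(\frac{\log K}{\log\log K}\Big).$$

A node whose subtree has more than $P$ nodes is the root of a cluster or an ancestor of one. Each tree has at most $KQ^{j^*}$ such nodes. Every other node lies in a subtree of at most $P$ nodes that either hangs from one of them or is a whole tree. Thus

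$$|U|\le\Delta KQ^{j^*}(1+\Delta P).$$

Since $Q=K^{O(1)}$ and $P=K^{O(\sqrt{\log K})}$, the theorem follows. ∎

## C Proof of Theorem 3

### C.1 Upper bound

If $k>\lambda$ there is no grounding, so assume that $k\le\lambda$. We may also assume that the enclosing subgraph has a node other than $u$ and $v$. Adding the edge $uv$ then makes it 2-connected.

A 2-connected graph with a path of $\ell$ edges has a cycle of length at least $\sqrt\ell$ (Dirac, 1952). Two disjoint paths from $\{u,v\}$ to that cycle, together with the longer arc between their ends, form a $u$–$v$ path of length at least $\sqrt\ell/2$. Hence $\ell\le4\lambda^2$, and there is no path on $K=4\lambda^2+2$ nodes.

**Step 1.** We settle the nodes other than $u$ and $v$ in phases. Each component $C$ of unsettled nodes has an adjacent *parent*. Initially this is $u$, which is adjacent to every component because each node lies on a $u$–$v$ path.

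In one phase, the nodes of $C$ adjacent to its parent flood their identifiers through $C$ for $K$ layers, and every node keeps the minimum. Since $C$ has diameter below $K$, all its nodes agree on one node $x$. This node is settled as a child of the parent. It then becomes the parent of every component of $C-x$, each of which is adjacent to it.

By induction, the settled neighbors of a component are its parent and ancestors of its parent. A node therefore recognizes the parent as its only neighbor settled in the previous phase. Tree edges are graph edges, so all nodes are settled within $K-1$ phases. This takes $O(K^2)$ layers with $O(\log n+\log K)$ bits per node.

**Step 2.** Process one depth per layer, starting with the deepest. The set $U$ assembled at a node has its boundary among the node's proper ancestors in the forest and $\{u,v\}$, so $|\partial U|\le K$. Sets in different subtrees are nonadjacent, so their reductions do not interfere.

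By Observation 1(b) and Theorem 2, the subset passed on has at most $s=K^{O(\log K/\log\log K)}$ nodes. Its identifiers, and its incident facts over the relations of the rule, fit in $O((s+K)^2K\log n)$ bits.

**Step 3.** By Observation 1(a), no deletion changes whether a grounding exists. The node $u$ sees every surviving fact over these relations and decides correctly. The total cost is $\lambda^{O(\log\lambda/\log\log\lambda)}\log n$. ∎

### C.2 Lower bound

Let $b=\lfloor(\log_2\lambda)/8\rfloor$, $D=\lfloor\log_2\lambda/(4\log_2\log_2\lambda)\rfloor$ and $\Sigma=4^b$. A *letter* is a string of $b$ bits. Alice and Bob hold sets $A$ and $B$ of words with $D$ letters.

**Storing memory in the position.** We describe a walker that makes $T$ moves between nodes called *hubs*, carrying a memory value $\sigma\in\{0,\dots,\Sigma-1\}$. For each step $\tau=0,\dots,T-1$ we specify the allowed moves $(x,\sigma)\to(x',\sigma')$. A *run* goes from $(u,0)$ to $(v,0)$ by allowed moves without repeating a hub.

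Take the rule of length $k=2\Sigma T$ with pairwise different relations. For each move allowed at step $\tau$, add a directed path from $x$ to $x'$ with fresh interior nodes. Its arcs carry, in order, the relations $r_i$ with

$$2\Sigma\tau+\sigma<i\le2\Sigma(\tau+1)+\sigma'.$$

The path has more than $\Sigma$ and fewer than $3\Sigma$ arcs. The position at which a grounding reaches a hub determines $(\tau,\sigma)$, and only a path with the same $(\tau,\sigma)$ can continue it. Groundings thus correspond exactly to runs.

**The walker.** The memory consists of two registers, each holding one letter. On each side, every word $z$ with fewer than $D$ letters has a *bag* of $2Db$ hubs $(z,p,i,e)$. Here $1\le p\le D$, $1\le i\le b$, and $e$ is a bit.

For $p=0,\dots,D$, the walker makes pass $p$ on Alice's side and then pass $p$ on Bob's side. Each pass has its own entry hub and exit hub on its side. The first entry is $u$ and the last exit is $v$. The walker moves from each exit to the next entry with its memory unchanged, and it clears its memory on the final move. Every pass starts at the bag of the empty word and goes through $D$ bags.

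- *Pass $0$ writes a word.* At bag $z$ the walker chooses a letter $a$ and holds it in the first register. It visits the hubs $(z,p,i,1-a_i)$ for all $p$ and $i$ in a fixed order, and proceeds to bag $za$. After $D$ letters it may exit only if the word lies in $A$ on Alice's side, or in $B$ on Bob's side.
- *Pass $p\ge1$ reads the word.* At bag $z$, for $i=1,\dots,b$, the walker visits one of the two hubs $(z,p,i,e)$ and stores $e$ as bit $i$ of the first register. With the resulting letter $a$ it proceeds to bag $za$, or to the exit after $D$ letters. On Alice's side it copies the $p$-th letter into the second register. On Bob's side it may continue past the $p$-th letter only if that letter equals the second register.

The current hub determines $z$, so each move depends only on the step, the hub and the memory. The number of moves is a fixed $T=O(D^2b)$.

In every bag visited by pass $0$, exactly one hub of each pair is left free. By induction on depth, each later pass on that side must spell the word written there. It can do so, because different reading passes use different hubs. Pass $p$ compares the $p$-th letters of the two words. Hence a run exists if and only if $A\cap B\ne\emptyset$.

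For words outside $A$ or $B$, include the corresponding exit paths as well, labeled with a relation that is not in the rule. The underlying graph is then fixed.

**Span.** Consider the graph on the hubs in which two hubs are adjacent if one of the added paths joins them. Apart from the $4D+4$ entries and exits, its edges lie within a bag or between bags $z$ and $za$ on the same side. Removing $\beta$ nodes cuts a path into at most $\beta+1$ pieces. Apply this first to the entries and exits, and then to the bags, one depth at a time. It follows that a path in this graph has fewer than $(4D+5)(2Db+1)^D$ hubs.

For large $\lambda$ we have $\Sigma\le\lambda^{1/4}$ and $(2Db+1)^D\le(\log_2\lambda)^{2D}\le\lambda^{1/2}$. The span is therefore at most

$$3\Sigma(4D+5)(2Db+1)^D\le\lambda.$$

Likewise $k=2\Sigma T\le\lambda$.

**Cost.** Only the $(2D+1)\Sigma$ paths from exits to entries cross between the sides, each with one edge. Also $\log n=O(bD)$. Lemma 1 with $M=2^{bD}$ gives cost

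$$\Omega\big(2^{b(D-2)}/D\big)=\lambda^{\Omega(\log\lambda/\log\log\lambda)}.\qquad∎$$

## D Proofs of the Corollaries

Given an undirected graph $G$, view its edges as one symmetric relation. Add two virtual nodes $u$ and $v$ adjacent to all nodes of $G$. Paths on $k$ nodes in $G$ are then the interiors of groundings of the rule of length $k+1$. Put $K=k+1$, and let $s$ be the bound from Theorem 2.

**Proof of Corollary 1.** Run Steps 1 and 2 of Appendix C.1 on $G$. Every node knows its virtual edges, so the virtual nodes need not communicate. A node answers yes in any of the following cases:

1. after a flooding it disagrees with an unsettled neighbor;
2. it is still unsettled after $K-1$ phases;
3. the set it assembles in Step 2 contains a path on $K$ nodes.

The first time any of these occurs, $G$ contains a path on $K$ nodes. The answer is then correct whatever happens afterwards, and nodes simply drop any oversized message.

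If none occurs, the forest is built correctly and Theorem 2 applies at every node. A path of $G$ lies in one component, so each root can test its own surviving subgraph for a grounding. There are $O(K^2)$ layers, and each is simulated by $O((s+K)^2K)$ broadcast rounds. ∎

**Proof of Corollary 2.** If $G$ has at most $s$ nodes, query the oracle. Otherwise compute a depth-first search forest, and answer yes if it contains a root-to-leaf path on $K$ nodes. Place a virtual root above the forest, and choose a lowest node with more than $s$ proper descendants. Some union $U$ of its child subtrees satisfies $s<|U|\le2s+1$ and $|\partial U|\le K$. Ask the oracle whether $U$ contains a path on $K$ nodes, and answer yes if it does.

Suppose that it does not. The proof of Theorem 2 uses reducedness only through Lemma 2. It uses part (a) for $U$ and for unions of child subtrees, and part (b) for clusters inside subtrees. Since $|U|>s$, one of these polynomially many statements fails. The proof of Lemma 2 then yields an unmarked node, whose deletion preserves the answer.

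This node can be found in polynomial time with an NP oracle. The chosen segments and marked systems are found by self-reduction, and the separator $Y$ by a flow computation. The number of signatures to examine is at most $P<|U|$. Every query has size polynomial in $s+K$. By NP-completeness, it can be converted into a $k$-Path instance of size polynomial in $s+K$.

Delete the node and repeat. There are at most $n$ iterations. ∎
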